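# NEARLY EXPONENTIAL CONVERGENCE OF A MARKOVIAN ALGORITHM FOR GLOBAL OPTIMIZATION UNDER WIENER MEASURE

Claude

*Autonomous unpublished manuscript*

We study algorithms for minimizing a continuous function on the unit interval in which each observation site is drawn uniformly from an interval centered at the preceding site, with reflection at the endpoints. The length of the interval may depend only on the iteration number and the last function value, which is observed exactly. Under Wiener measure, we construct such an algorithm whose error after $n$ evaluations is almost surely $\exp(-n^{1-o(1)})$. No algorithm, whatever its memory, can improve the exponent 1. If the length is instead a fixed function of the last value alone, then the error is almost surely at least $n^{-1/2-o(1)}$.

*Key words and phrases.* Brownian motion, global optimization, Markovian algorithm, memory.

## 1. Introduction.

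This paper concerns the value of past observations in the search for the global minimum of a Brownian path. An algorithm evaluates a function $f$ at sites $t_1,t_2,\ldots\in[0,1]$, and its error after $n$ evaluations is $\min_{i\le n}f(t_i)-\min f$. In general the choice of $t_{n+1}$ may use everything observed so far. The algorithm is *Markovian* if the distribution of $t_{n+1}$ depends only on $n$, $t_n$ and $f(t_n)$.

Calvin (1997) obtained the rate $n^{-(1-\delta)}$, for any $\delta>0$, with an algorithm that stores two observations and is not Markovian. He closed by asking for the best rate of a Markovian algorithm, and for a bound on what is gained by keeping the entire past. We show that a Markovian algorithm can almost surely reach error $\varepsilon$ with $(\log 1/\varepsilon)^{1+o(1)}$ evaluations. Every algorithm needs at least a constant times $\log(1/\varepsilon)$, so keeping the past cannot improve the exponent.

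One might try to evade the Markov restriction by writing the history into the digits of $t_n$. We work in a subclass that excludes this. Each new site is a symmetric uniform perturbation of the last one, and the algorithm chooses only the size of the perturbation, knowing only $n$ and $f(t_n)$. It does not see its position, it cannot choose a direction, and it cannot reject a move. We also prove that within this subclass the dependence on $n$ is essential: without it, the exponent of uniform random sampling cannot be improved.

Under Wiener measure, Ritter (1990) showed that the best nonadaptive methods have mean error of order $n^{-1/2}$. Much faster methods that retain a growing set of observations were analyzed by Calvin (2011), Calvin, Hefter and Herzwurm (2017), and Grill, Valko and Munos (2018). The last of these uses order $\log^2(1/\varepsilon)$ evaluations. Calvin (2007) proved a lower bound of order $\exp(-cn/\log n)$ for the average error of adaptive methods. Calvin (2010) accelerated random search to arbitrary polynomial orders by storing a sufficiently large fixed number of observations.

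Searches that retain the best site, and compare each new site with it, have been studied for more regular objective functions; see Zhigljavsky and Žilinskas (2008) and Dietzfelbinger, Rowe, Wegener and Woelfel (2010). The closest model to ours is that of Engquist, Ren and Yang (2024), who control the variance of a diffusion through the current function value. They prove an algebraic rate, in an analysis that takes the minimum value as known. Two devices used below have precedents in computer science. Doerr and Winzen (2014) use a stored query as writable memory, and Frederickson and Lynch (1987) convey information through the time at which an action is taken.

Section 2 states the results and outlines the method. Section 3 shows how a small memory can be exchanged for time. Section 4 collects estimates for the path and for random walks, which are used in Section 5 to construct and analyze the algorithm. The lower bounds are proved in Section 6.

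## 2. Notation and outline of the method.

Let $B$ be a standard Brownian motion on $[0,1]$, with minimum $B^*$ attained at the almost surely unique point $t^*$. Put
$$H(t)=B(t)-B^*,\qquad \Delta_n=\min_{i\le n}H(t_i).$$
Let $V,V_1,V_2,\ldots$ be independent and uniform on $(-1,1)$, independent of $B$. Write $\langle x\rangle$ for the distance from $x$ to the nearest even integer. A *step of size $a$* from $x$ leads to $\langle x+aV\rangle$. A step of size 1 produces a uniform point of $[0,1]$, whatever $x$ is. We write $|A|$ for Lebesgue measure, and $c,C$ for positive absolute constants that may change from line to line.

A *value-driven walk* is an algorithm in which $t_1$ is uniform and
$$t_{n+1}=\big\langle t_n+a_n(B(t_n))\,V_{n+1}\big\rangle, \tag{2.1}$$
where the $a_n:\mathbb R\to(0,\infty)$ are nonrandom Borel functions. It is *homogeneous* if $a_n$ does not depend on $n$.

**THEOREM 2.1.** *There exist a value-driven walk, a nonrandom sequence $\delta_n\to0$ and a nonrandom set $D$ of integers of density one such that, almost surely,*
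$$\Delta_n\le\exp(-n^{1-\delta_n})\quad\text{for all large } n,$$
*and*
$$H(t_n)+|t_n-t^*|\le\exp(-n^{1-\delta_n})\quad\text{for all large } n\in D.$$

By the second assertion, it is not even necessary to record the best observation if the search is stopped at a time in $D$.

**THEOREM 2.2.** *For every homogeneous value-driven walk and every $\varepsilon>0$, almost surely $\Delta_n\ge n^{-1/2-\varepsilon}$ for all large $n$.*

The next statement is a crude almost sure counterpart of the lower bound of Calvin (2007). We include its short proof so that the upper and lower bounds refer to the same mode of convergence.

**PROPOSITION 2.3.** *For every adaptive algorithm, possibly randomized, almost surely $\Delta_n\ge64^{-n}$ for all large $n$.*

Thus $\log\log(1/\Delta_n)/\log n\to1$ for the walk of Theorem 2.1, and no algorithm has a larger upper limit.

The construction has two parts. The first simulates an algorithm with $M$ internal states by a value-driven walk that is slower by a factor of about $M$. To find $k$ digits of $B^*$ in time $k^{1+\delta}$, we may therefore use about $\delta\log k$ bits of memory.

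The second part is a search that makes do with so few bits. When the current value is close to $B^*$, the leading digits of $B^*$ can be read from it and need not be stored. A long step loses some of these digits. Most of them can be found again by local search. The exceptions arise when the path has a separate valley whose bottom is slightly above $B^*$. We show that these exceptions are sparse and can be detected by sampling, so the algorithm need remember only the recent exceptional digits.

Let $R$ be the two-sided process formed from two independent three-dimensional Bessel processes started at 0. Given $t^*=s$, the law of $H$ is absolutely continuous with respect to that of $(R(t-s):0\le t\le1)$. This follows from the decomposition of the path into two independent meanders [Denisov (1984)] and the absolute continuity of the meander with respect to the Bessel process [Imhof (1984)]. Almost sure statements about $H$ may therefore be checked on $R$. We use the following standard facts; see Revuz and Yor (1991).

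- A three-dimensional Bessel process started at $x$ reaches $y<x$ with probability $y/x$.
- The measure of $\{u:R(u)\le1\}$ has an exponentially bounded tail, and this set leaves $[-T,T]$ with probability at most $CT^{-1/2}$. By scaling and the Borel–Cantelli lemma, $R(u)\ge|u|^{1/2+\varepsilon}$ near 0 for every $\varepsilon>0$.
- The occupation measure of $R$ over $[-1,1]$ almost surely has a bounded density.
- For $b>1$, the map $R\mapsto\sqrt b\,R(\cdot/b)$ preserves the law of $R$ and is ergodic.

## 3. Exchanging memory for time.

A *controller* with $M$ states and $N$ steps consists of sizes $\alpha_i(s)\ge0$ and maps $\varphi_i(s,\cdot):\mathbb R\to\{1,\ldots,M\}$, for $i\le N$ and $s\le M$. We require that $\alpha_1(1)=1$, and that all the maps be constant on the open intervals between consecutive multiples of some $\eta>0$. Starting from $s_0=1$ and $x_0=0$, the controller produces
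$$x_i=\langle x_{i-1}+\alpha_i(s_{i-1})V_i\rangle,\qquad s_i=\varphi_i(s_{i-1},B(x_i)).$$

**LEMMA 3.1.** *Given a controller and $\varepsilon,\gamma\in(0,1/2)$, there is a value-driven walk of length $n\le CNM\log^2(NM/\varepsilon)$ that can be coupled with the controller, on the same path $B$, so that*
$$P\big(|t_n-x_N|\le\gamma,\ |B(t_n)-B(x_N)|\le\gamma\big)\ge1-\varepsilon.$$

Between steps of the controller, the state is kept in remote binary digits of the current function value. A step erases these digits. We therefore give each state its own time slot, so that the clock identifies the old state while the new one is being written.

**PROOF.** Put $d=\lceil\log_2 2M\rceil$. Choose an integer $r\ge d$ of order $\log(NM/\varepsilon)$ with $N(r+1)^22^{-r}\le\varepsilon/2$, and put $J=d+r$ and $n=NM(1+Jr)$. Let $\theta$ be a negative power of 2, and set
$$u_j=\theta^{4j+4}\quad(1\le j\le J+1),\qquad \eta_j=\theta^{2j+3}\quad(1\le j\le J).$$
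We shall let $\theta\to0$ with everything else fixed.

*Bit $j$* of a real number $y$ is $\lfloor y/\eta_j\rfloor\bmod2$. The first $d$ bits form the *head*, which encodes a state and a parity. We call $y$ *locked* if the remaining $r$ bits are zero. To *idle* is to take a step of size $u_{J+1}$.

Divide time into $N$ rounds, each consisting of $M$ slots of $1+Jr$ steps. In slot $s$ of round $i$, the step size depends on the current value $y$ as follows.

1. At the first step, idle unless $y$ is locked with head $(s,i\bmod2)$. In that case use size $\alpha_i(s)$, or $u_1$ if $\alpha_i(s)=0$. The first step of round 1 has size 1 regardless of $y$.
2. The other steps form $J$ groups of $r$. Consider the locked word with head $(\varphi_i(s,y),(i+1)\bmod2)$. In group $j$, use size $u_j$ if $y$ is not locked and its bit $j$ differs from that of this word. Otherwise idle.

This is a rule of the form (2.1). We claim that, as $\theta\to0$:

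(a) After a step of size at least $u_j$, the new value modulo $2\eta_j$ is conditionally uniform given the past, up to $o(1)$ in total variation. In particular, bits $j,\ldots,J$ are independent and fair up to $o(1)$.

(b) With probability $1-o(1)$, no step of size at most $u_j$ changes any of the bits $1,\ldots,j-1$.

For (a), the new site has conditional density at most $C/u_j$. With probability $1-O(n\theta)$ it is therefore at distance at least $\theta u_j$ from 0 and from all earlier sites. Its value is then conditionally normal with variance at least $\theta u_j/2=\eta_j^2/(2\theta)$, which gives (a).

For (b), let $j\ge2$. The first $j-1$ bits are constant between consecutive multiples of $\eta_{j-1}$. By (a), with probability $1-o(1)$ every step of size at least $u_{j-1}$ leaves the value farther than $\theta^{1/4}\eta_{j-1}$ from these multiples. By Lévy's modulus of continuity, with probability $1-o(1)$ any $n$ or fewer consecutive steps of size at most $u_j$ change the value by at most $\theta^{-1/2}\sqrt{u_j}=\theta^{1/2}\eta_{j-1}$. This proves (b).

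For its $i$th step, let the controller use the uniform variable drawn at the start of slot $s_{i-1}$ of round $i$. This gives it the correct law, which does not depend on $\theta$. Given $B$, each $x_i$ has a density, so almost surely no $B(x_i)$ is a multiple of $\eta$. Hence, with probability $1-o(1)$, every point within $nu_1$ of an $x_i$ has value within $\gamma$ of $B(x_i)$ and in the same cell of the $\eta$-grid. Assume this event and the event in (b).

Suppose round $i>1$ begins with a locked value whose head is $(s_{i-1},i\bmod2)$. The walk idles until slot $s_{i-1}$ and then takes the controller's step; in round 1 it does so at once. It next writes the head $(s_i,(i+1)\bmod2)$, followed by the $r$ zeros. Since the parity has changed, it idles for the rest of the round.

This description can fail in only two ways. The value may become locked during the first $1+dr$ steps of the slot, or one of the $J$ groups may fail in all $r$ tries. Locking after the head is complete does no harm. By (a), the probability of a failure in some round is at most
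$$N(1+dr+J)2^{-r}+o(1)\le\varepsilon/2+o(1).$$
Until a failure occurs, the walk stays within $nu_1$ of the controller, because $\langle\cdot\rangle$ is 1-Lipschitz. Taking $\theta$ small completes the proof. □

## 4. Estimates for the path and for random walks.

Fix an integer $q\ge30$. In this section and the next, $\rho$ is an integer that is sufficiently large in terms of $q$. Set
$$\lambda=\log\rho,\quad Q=\rho^q,\quad k=Q^q,\quad g=55q,\quad W=2q^2,\quad w=130qW.$$
Note that $g,W,w$ do not depend on $\rho$, and that $W\ge g+2$. For each integer $j$, called a *level*, define
$$h_j=\rho^{1-j},\qquad S_j=\{t:H(t)\le h_j\},\qquad I_j(v)=\{t\in[0,1]:|t-v|\le\lambda^{-3}h_j^2\}.$$
Level $j$ is *regular* if every point of $S_{j-2}$ is within $Qh_j^2$ of $S_{j+3}$. The path is *good* for $(q,\rho)$ if the following hold, the first three for all $|j|\le2k$.

(G1) $|S_j|\le\lambda^2h_j^2$.

(G2) Every point of $S_j$ is within $k^4h_j^2$ of $t^*$.

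(G3) $H\le h_j/4$ on $I_j(v)$ for every $v\in S_{j+1}$.

(G4) Among any $w$ consecutive levels not exceeding $k$, fewer than $60q$ are irregular.

**LEMMA 4.1.** *For each $q\ge30$, almost surely the path is good for all large $\rho$.*

**PROOF.** First replace $H$ by $R$ on the whole line. By scaling, (G1) fails with probability at most $Cke^{-c\lambda^2}$, and (G2) with probability at most $C/k$.

If (G2) holds and (G3) fails at level $j$, then $R(h_j^2\,\cdot)/h_j$ oscillates by more than $1/8$ on some interval of length $\lambda^{-3}$ in $[-k^4-1,k^4+1]$. Each half of $R$ is the modulus of a Brownian motion, so the probability that this occurs at some level is at most $Ck^5\lambda^3e^{-c\lambda^3}$.

Now assume (G1), and put $p=\lfloor(q-1)/2\rfloor$. If a level $j\in[4,k]$ is irregular, there is a point $x\in S_{j-2}$ with $R>h_{j+3}$ throughout $[x-Qh_j^2,x+Qh_j^2]$. Since $|S_{j-p}|<Qh_j^2$, the component $L_j$ of $\{R<h_{j-p}\}$ that contains $x$ lies inside this interval. Thus $L_j$ avoids 0, and the minimum of $R$ over $L_j$ belongs to $(h_{j+3},h_{j-2}]$.

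Components of sublevel sets are nested or disjoint. Comparing minima shows that $L_j$ and $L_{j'}$ are disjoint when $j'\ge j+5$. So $60q$ irregular levels yield $6q$ disjoint components on the same side of 0. On each such $L_j$, the Bessel process on that side passes from $h_{j-p}$ down to $h_{j-2}$.

From any starting point, the probability of ever making such a passage for one of $w$ given levels is at most $w\rho^{2-p}\le wQ^{-1/3}$. By the strong Markov property, the probability that (G1) holds and some $w$ consecutive levels include $60q$ irregular levels from $[4,k]$ is at most
$$Ck\,(wQ^{-1/3})^{6q}=Cw^{6q}/k.$$
All these bounds are summable in $\rho$.

Finally, consider $R(t-s)$ on $[0,1]$, where $0<s<1$. Properties (G1)–(G3) survive the restriction. For large $\rho$ the restriction does not alter $S_j$ for $j\ge2$, and so does not alter regularity for $j\ge4$. Levels $j\le3$ are regular because $Qh_j^2\ge1$. Absolute continuity gives the result. □

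We record three consequences of goodness, for $-w\le j\le k$. First, $|I_j(v)|\ge\min(1,\lambda^{-3}h_j^2)$, so (G1) gives
$$|I_{j+s}(v)|\ge\lambda^{-5}\rho^{-2s}|S_j|,\qquad s\ge0. \tag{4.1}$$
Second, $h_{j-g}^2=Q^{110}h_j^2$, so by (G3),
$$\text{every point within } Q^{108}h_j^2 \text{ of } S_{j-2} \text{ belongs to } S_{j-g}. \tag{4.2}$$
Third,
$$\text{if levels } j,\ldots,j+W-1 \text{ are regular, then } S_j \text{ lies within } 2Qh_j^2 \text{ of } t^*. \tag{4.3}$$
Indeed, each point of $S_j$ is then within $Q\sum_{i\ge j}h_i^2$ of $S_{j+W}$, and (G2) applies with $k^4h_{j+W}^2=h_j^2$.

**LEMMA 4.2.** *Let $X_1,X_2,\ldots$ be generated from $x\in[0,1]$ by steps of constant size $a$.*

(i) *If $v\in[0,1]$, $|x-v|\le a$ and $0<r\le a$, then the probability that fewer than $\nu$ of $X_1,\ldots,X_T$ lie within $r$ of $v$ is at most $C\nu a/(r\sqrt T)$.*

(ii) *Let $F\subset[0,1]$ have positive measure, and let $\tau=\min\{i\ge1:X_i\in F\}$. For measurable $A\subset F\cap[x-a,x+a]$ and any integer $T\ge(\min(a,1)/|F|)^2$,*
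$$P(\tau\le T,\ X_\tau\in A)\ge c|A|/|F|.$$

**PROOF.** By symmetry we may write $X_i=\langle Y_i\rangle$, where $Y$ is the unreflected walk.

(i) Call a step of $Y$ a trial if it starts in $[v-a,v+a]$. Each trial lands within $r$ of $v$ with probability at least $r/(2a)$. The mean number of trials needed for $\nu$ such landings is therefore at most $2\nu a/r$.

A trial ends within $2a$ of $v$, and the walk cannot jump over $[v-a,v+a]$. The probability that the partial sums of the steps stay above $-a$ for $t$ steps is at most $C/\sqrt t$ [see Feller (1971), Section XII.7]. So the time from one trial to the next, truncated at $T$, has conditional mean at most $C\sqrt T$. The time of the $\nu$th landing, truncated at $T$, thus has mean at most $C\nu a\sqrt T/r$. Apply Markov's inequality.

(ii) The density of $Y_i-x$ is symmetric and unimodal. It is at most $C/(a\sqrt i)$ everywhere and at least $c/(a\sqrt i)$ on $[-a\sqrt i,a\sqrt i]$. Put $\pi_i=1+1/(a\sqrt i)$. Summing over reflections, we find constants $c_1\le1\le C_1$ such that, from any starting point, $X_i$ has density at most $C_1\pi_i$ everywhere and at least $c_1\pi_i$ within distance $a$ of the start.

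Let $\Pi_m=\pi_1+\cdots+\pi_m$. Split the expected number of visits to $A$ by time $m$ into the visit at time $\tau$ and later visits. This gives
$$c_1\Pi_m|A|\le P(\tau\le m,\ X_\tau\in A)+(C_1\Pi_m|F|)(C_1\Pi_m|A|).$$
Put $\kappa=c_1/(2C_1^2)$. If $\Pi_1|F|>\kappa$, the first step alone proves the claim. Otherwise take the largest $m$ with $\Pi_m|F|\le\kappa$. Then $\Pi_m|F|\ge\kappa/2$, so the probability in the display is at least $c_1\kappa|A|/(4|F|)$. Finally $m\le T$, because $\sqrt m/\min(a,1)\le\Pi_m\le1/|F|$. □

## 5. The algorithm and its limiting behavior.

We now describe a controller. After an initial step of size 1, it works in *epochs* $\ell=0,1,\ldots,k$. In epoch $\ell<k$ it computes an estimate $e_\ell$ of $B^*$ and decides whether to *mark* level $\ell$. Negative levels are unmarked. During epoch $\ell$ it keeps a table of the marked levels $j\in[\ell-w,\ell-1]$ and their estimates $e_j$. We first treat stored quantities as real numbers, and explain afterwards how they are represented.

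Write $[y]_j$ for $y$ rounded up to a multiple of $h_{j+2}/4$. The first procedure is meant to move the current site $x$ from $S_j$ into $S_{j+1}$.

**DESCEND$(j)$.**

1. If $j$ is marked, set $e\leftarrow e_j$ and go to 3.
2. Set $z\leftarrow h_j(\lceil B(x)/h_j\rceil+1)$. Take $Q^{28}$ steps of size $Q^6h_j^2$. Set $e\leftarrow[y]_j$, where $y$ is the smallest value seen, the initial one included. Abort if fewer than $Q^7$ of these steps started at a value at most $z$.
3. Take steps of size $Q^{35}h_j^2$ until one ends at a value at most $e+h_{j+1}/2$. Abort if $Q^{72}$ steps do not suffice.

The second procedure is used in epoch $\ell$, with $m\in\{\ell-2,\ell\}$ and $1\le i_0\le60q$. It is meant to return a point of $S_m$.

**SAMPLE$(m,i_0)$.** For $i=i_0,\ldots,130q$, carry out *stage $i$*: set $\beta\leftarrow\ell-iW$ and make up to $\rho$ *attempts* of the following form.

1. Run DESCEND$(\beta),\ldots,$ DESCEND$(m-1)$ in order, stopping at the first abort.
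2. If none aborts, return from SAMPLE.
3. If the abort occurs at a level $j<\beta+g$, end the stage.

If all stages are exhausted, the controller halts.

**Epoch $\ell<k$.**

1. For each $i\le60q$, call SAMPLE$(\ell,i)$ a total of $\rho^6$ times. Set $e_\ell\leftarrow[y]_\ell$, where $y$ is the smallest value at a returned point.
2. For each $i\le60q$, perform the following test $\rho^6$ times. Call SAMPLE$(\ell-2,i)$ and take $Q^4$ steps of size $Qh_\ell^2$. If none ends at a value at most $e_\ell+h_{\ell+2}/2$, mark $\ell$.
3. Delete level $\ell-w$ from the table, and enter level $\ell$ if it is marked. Halt if the table would have more than $64q$ entries.

Epoch $k$ consists of one call of SAMPLE$(k,1)$. Each epoch takes at most $Q^{73}$ steps. We pad it to exactly this length with steps of size zero, so that $\ell$ is determined by the clock.

For the analysis, fix a good path. Until the proof of Theorem 2.1, probabilities refer only to the steps. Call level $j$ *safe* if every point of $S_{j-1}$ is within $Q^6h_j^2$ of $S_{j+2}$. Negative levels are safe. A *fault* is any of the following events.

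(F1) Part 2 of DESCEND$(j)$ ends without abort, and $e>B^*+h_{j+1}/2$.

(F2) A call of SAMPLE exhausts its stages.

(F3) Epoch $\ell$ produces $e_\ell>B^*+h_{\ell+2}/2$.

(F4) Epoch $\ell$ leaves level $\ell$ unmarked although it is not safe.

(F5) The table overflows.

Before the first fault, every call of DESCEND$(j)$ starts in $S_j$. To see this, suppose that a call starts there. It travels at most $Q^{108}h_j^2$, so it remains in $S_{j-g}$ by (4.2). If it does not abort, it ends in $S_{j+1}$. An abort with $j\ge\beta+g$ leaves the site in $S_\beta$, as the next attempt requires. Any abort leaves it in $S_{\beta-W}$, as the next stage requires. Between calls of SAMPLE the site is in $S_{\ell-g}\subset S_{\ell+1-W}$, again by (4.2). The induction begins because $S_0=[0,1]$, by (G3).

These inclusions also show how little must be stored. Each estimate $e_j$, and the running minimum that produces it, is a multiple of $h_{j+2}/4$ and is retrieved only at sites in $S_{j-2}$. We store it modulo $4h_{j-2}$ and recover it as the representative nearest the current value. This requires $16\rho^4$ possibilities. The table therefore has at most $(16w\rho^4+1)^{64q}\le Q^{257}$ configurations.

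Within DESCEND$(j)$, or a test at level $j$, the one or two numbers in use are within $h_{j-g}$ of the current value. We store these modulo $4h_{j-g}$, which requires at most $Q^{56}$ possibilities each. The counters, loop indices and flags together have at most $Q^{101}$ configurations. All decisions depend on the current value only through its position relative to the multiples of $h_{k+2}/4$. We thus obtain a controller with
$$M\le Q^{500},\qquad N\le kQ^{74}, \tag{5.1}$$
which follows the description above until the first fault.

**LEMMA 5.1.** *Suppose that DESCEND$(j)$ is called before any fault. Conditionally on the past, it causes a fault with probability at most $e^{-\rho}$. If it starts within $Q^6h_j^2$ of a point $v\in S_{j+2}$, then it aborts with probability at most $Q^{-1/2}$, and for each $s\ge0$ it ends in $I_{j+1+s}(v)$, without abort or fault, with probability at least $\lambda^{-6}\rho^{-2s}$.*

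**PROOF.** A fault is possible only if $j$ is unmarked, and then $j$ is safe. Since
$$S_j\subset\{B\le z\}\subset S_{j-1},$$
each step counted in part 2 starts within one step size of some $v'\in S_{j+2}$. It lands in $I_{j+1}(v')$ with probability at least $(2\lambda^3\rho^2Q^6)^{-1}$. By (G3), one such landing ensures $e\le B^*+h_{j+1}/2$. The probability of $Q^7$ counted steps without such a landing is at most $\exp(-Q/(2\lambda^3\rho^2))\le e^{-\rho}$.

Now let $v$ be as stated. Since $e\ge B^*$ in all cases, (G3) shows that $I_{j+1}(v)$ is contained both in $\{B\le z\}$ and in $F=\{B\le e+h_{j+1}/2\}$. Part 2 travels at most $Q^{34}h_j^2$, so part 3 starts within one of its own step sizes of every point of $I_{j+1}(v)$. By Lemma 4.2(i), the probability of an abort is at most
$$C\lambda^3\rho^2\left(\frac{Q^7Q^6}{Q^{14}}+\frac{Q^{35}}{Q^{36}}\right)\le Q^{-1/2}.$$

With probability at least $1/2$, part 3 is reached without a fault, and then $F\subset S_{j+1}$. The step size $a$ of part 3 satisfies $\min(a,1)/|F|\le\lambda^3\rho^2Q^{35}\le Q^{36}$. The last assertion now follows from Lemma 4.2(ii) and (4.1). □

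**LEMMA 5.2.** *On a good path, the controller ends in $S_k$ with probability at least $1-C_q/k$, where $C_q$ depends only on $q$.*

**PROOF.** Without a fault the controller ends in $S_k$. We bound the probability that the first fault is of each type. For (F1), Lemma 5.1 gives the bound $Ne^{-\rho}\le1/k$.

Call a stage *clean* if levels $\beta,\ldots,\beta+W-1$ are regular. By (G4), at least one of the first $60q$ stages of an epoch is clean, and so are at least $10q$ of the remaining $70q$.

Consider an attempt in a clean stage of SAMPLE$(m,i_0)$, and fix any $v\in S_{m+1}$. By (4.3), the attempt starts within $4Qh_\beta^2$ of $v$. Apply Lemma 5.1 successively with targets $I_{\beta+1}(v),I_{\beta+2}(v),\ldots$. Conditionally on any past without a fault, we get
$$P\big(\text{the attempt returns a point of } I_{m+s}(v) \text{ without a fault}\big)\ge\lambda^{-6w}\rho^{-2s}. \tag{5.2}$$

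At the levels $j<\beta+g$ of a clean stage, regularity and Lemma 5.1 bound the probability of an abort by $Q^{-1/2}$. Taking $v=t^*$ in (5.2), we see that a clean stage ends with neither a return nor a fault with probability at most
$$(1-\lambda^{-6w})^\rho+\rho gQ^{-1/2}\le Q^{-1/3}.$$
Every call of SAMPLE has $10q$ clean stages available, so it produces a first fault of type (F2) with probability at most $Q^{-10q/3}\le k^{-3}$. There are fewer than $k^2$ calls.

For (F3), consider the $\rho^6$ calls of SAMPLE$(\ell,i)$ for a clean stage $i\le60q$. By (5.2), each returns a point of $I_{\ell+2}(t^*)$ with probability at least $\lambda^{-6w}\rho^{-4}$. By (G3), one such point prevents (F3). The probability of this first fault is thus at most $e^{-\rho}$ per epoch.

For (F4), suppose that $\ell$ is not safe. Choose $v\in S_{\ell-1}$ farther than $Q^6h_\ell^2$ from $S_{\ell+2}$. For a clean stage $i\le60q$, each call of SAMPLE$(\ell-2,i)$ returns a point of $I_{\ell-2}(v)$ with probability at least $\lambda^{-6w}$. The ensuing test stays within $(\rho^4+Q^5)h_\ell^2$ of $v$, and so misses $S_{\ell+2}$. In the absence of (F3), that set contains $\{B\le e_\ell+h_{\ell+2}/2\}$, so $\ell$ is marked. This fault also has probability at most $e^{-\rho}$ per epoch.

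For (F5), suppose that $\ell$ is regular. Each test starts within $Qh_\ell^2$ of some $v\in S_{\ell+3}$, and it makes no mark if it visits $I_{\ell+2}(v)$. By Lemma 4.2(i), the conditional probability that $\ell$ is marked before any fault is at most
$$60q\rho^6\cdot C\lambda^3\rho^4/Q\le Q^{-1/2}.$$
By (G4), an overflow requires at least $4q$ marked regular levels among $w$ consecutive levels. By successive conditioning, this has probability at most $k2^wQ^{-2q}=2^w/k$. Adding the five bounds proves the lemma. □

**PROOF OF THEOREM 2.1.** Apply Lemma 3.1 to the controller, with $\varepsilon=1/k$ and $\gamma=e^{-k}/2$. By (5.1), we obtain a value-driven walk $\mathcal A(q,\rho)$ of length at most $kQ^{600}=\rho^{q^2+600q}$. Say that it *succeeds* if its last site $t$ satisfies
$$H(t)\le e^{-k},\qquad |t-t^*|\le e^{-k}.$$
By Lemma 5.2 and (G2), the probability that the path is good and the walk does not succeed is at most $(C_q+1)/k$. The first step has size 1, so this remains true when the walk is run after other walks.

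Divide time into blocks $2^b<n\le2^{b+1}$, and put
$$\rho(q,b)=\big\lfloor(2^b/b)^{1/(q^2+600q)}\big\rfloor,\qquad k(q,b)=\rho(q,b)^{q^2}.$$
For fixed $q$, we have $b^{-1}\log_2k(q,b)\to q/(q+600)$. Using Lemma 4.1, choose $b_{30}<b_{31}<\cdots$ so large that the preceding estimates apply for $b\ge b_q$ and the following hold:

- The path is good for all the pairs $(q,\rho(q,b))$, $b\ge b_q$, with probability at least $1-2^{-q}$.
- $\sum_{b\ge b_q}(C_q+1)/k(q,b)\le2^{-q}$.
- $\log_2k(q,b)\ge bq/(q+601)$ for $b\ge b_q$.

Before block $b_{30}$, use steps of size 1. For $b_q\le b<b_{q+1}$, begin block $b$ with $\mathcal A(q,\rho(q,b))$, and fill the rest of the block with steps of size $\exp(-2^{b+4})$. By the Borel–Cantelli lemma, almost surely all but finitely many of these runs succeed. By Hölder continuity, for large $b$ the filling steps change the site and its value by at most $\exp(-2^b)\le e^{-k(q,b)}$.

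Let $D$ consist of the times that are not among the first $\lceil2^b/b\rceil$ of their block. This set has density one. For large $n\in D$,
$$H(t_n)+|t_n-t^*|\le4e^{-k(q,b)},$$
where $k(q,b)=n^{1-o(1)}$ is nonrandom. For arbitrary $n$, bound $\Delta_n$ by the error at the end of the preceding block. □

## 6. Lower bounds.

A homogeneous walk fails because $B^*$ is a typical point for its step size function. Most sites near $t^*$ therefore prescribe a step whose size is bounded below, and progress toward $t^*$ is usually lost at the next step.

**PROOF OF THEOREM 2.2.** Let $a$ be the step size function. Since $B^*$ has a density, Lebesgue's density theorem almost surely provides a rational $\delta\in(0,1)$ such that $E=\{y\ge0:a(B^*+y)<\delta\}$ has density zero at 0. Put
$$Z=\{t:a(B(t))<\delta\},\qquad \zeta_j=2^j\big|Z\cap[t^*-2^{-j},t^*+2^{-j}]\big|\le2.$$
Suppose that, on the interval in this display, $H$ is at most $K2^{-j/2}$ and has occupation density at most $K2^{-j/2}$. Then
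$$\zeta_j\le K2^{j/2}\big|E\cap[0,K2^{-j/2}]\big|,$$
which tends to zero as $j\to\infty$. By the ergodic theorem, the supposition holds for a set of $j$ whose density tends to one as $K\to\infty$. Hence, almost surely,
$$\zeta_1+\cdots+\zeta_i=o(i). \tag{6.1}$$
Fix such a path, and choose $j_0$ with $2^{-j_0}<\min(t^*,1-t^*)$.

For $j\ge j_0$, the Hardy–Littlewood maximal inequality gives a radius $d_j\in[\frac34 2^{-j},2^{-j}]$ with the following property. If $U_j=(t^*-d_j,t^*+d_j)$, then $Z$ occupies a fraction at most $C\zeta_j$ of every subinterval of $U_j$ that shares an endpoint with $U_j$.

Condition a step from outside $U_j$ to end in $U_j$. Its endpoint $Y$ is distributed as a mixture of uniform laws on such subintervals. Any of them that meets $U_{j+1}$ has length at least $2^{-j}/4$. Therefore, for $i\ge j$,
$$P(Y\in U_i)\le C2^{j-i},\qquad P(Y\in U_i\cap Z)\le C\zeta_i2^{j-i}. \tag{6.2}$$

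Cut the sequence of sites into *excursions*, each ending with its first site outside $Z$. Consider one excursion, conditionally on its past. Its initial site has density at most $C/\delta$. Together with (6.2), this shows that its first site in $U_{j_0}$, if there is one, lies in $U_i$ with probability at most $K_02^{-i}$, and in $U_i\cap Z$ with probability at most $K_0\zeta_i2^{-i}$. Here $K_0$ depends only on $\delta$ and $j_0$.

Let $p_j$ be the probability that the excursion visits $U_j$ and that its first site there lies in $Z\setminus U_{j+1}$. The first site in $U_i$ is either the first site in $U_{j_0}$, or the first entry into $U_{j+1}$ after such an event with $j<i$. Set
$$A_i=K_0+C\sum_{j_0\le j<i}2^jp_j,$$
with $C$ large enough. By (6.2),
$$P(\text{the excursion visits } U_i)\le2^{-i}A_i,\qquad p_i\le\zeta_i2^{-i}A_i.$$
The second inequality gives $A_{i+1}\le(1+C\zeta_i)A_i$. Thus $A_i\le2^{o(i)}$ by (6.1), uniformly in the past.

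The first $n$ sites belong to at most $n$ excursions, so they meet $U_i$ with probability at most $n2^{-i+o(i)}$. Take $n=2^b$ and $i=\lceil(1+\varepsilon')b\rceil$, with $\varepsilon'>0$ arbitrary, and apply the Borel–Cantelli lemma. It follows that $\min_{l\le n}|t_l-t^*|\ge n^{-1-o(1)}$ almost surely. The theorem follows, since $H(t)\ge|t-t^*|^{1/2+\varepsilon'}$ near $t^*$ and $H$ is bounded away from zero elsewhere. □

**PROOF OF PROPOSITION 2.3.** By the ergodic theorem, there is a constant $K$ such that, almost surely, the set of $j$ satisfying
$$H(t)\le K2^{-j}\quad\text{whenever } |t-t^*|\le3\cdot4^{-j} \tag{6.3}$$
has density greater than $3/4$.

Let $t_n^*$ be the best of the first $n$ sites, and consider the disjoint intervals $[t_n^*+4^{-j},t_n^*+2\cdot4^{-j}]$ for $1\le j\le3n$. Call the $j$th interval *useful* if it lies in $[0,1]$, contains none of the $n$ sites, and has $B\le B(t_n^*)+K2^{-j}$ at both ends.

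Given the auxiliary randomness, the observations and the values at all these endpoints, the path on the useful intervals consists of independent Brownian bridges. The bridge on the $j$th falls below $B(t_n^*)-2^{-j}$ with probability at least $p=\exp(-2(K+1)^2)$. So the probability that there are $n$ useful intervals and $\Delta_n<2^{-3n}$ is at most $(1-p)^n$. Almost surely this event occurs only finitely often.

If $n$ is large and $\Delta_n<4^{-3n}$, then $|t_n^*-t^*|\le4^{-3n}$, because $H(t)\ge|t-t^*|$ near $t^*$. By (6.3), at least $9n/4-n-O(1)\ge n$ intervals are then useful. Hence $\Delta_n<4^{-3n}$ also occurs only finitely often. □

## 7. Final remarks.

Theorem 2.1 concerns what the Markov restriction permits, and the algorithm is not proposed for computation. It reads remote digits of exact function values, its step size functions are highly discontinuous, and its advantage appears only for enormous $n$. It would be interesting to know the best rate when each $a_n$ is required to be monotone.

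The upper bound holds for almost every path, and we do not claim the same rate for the mean error. Theorem 2.2 treats one fixed step size function, and does not cover a homogeneous rule chosen anew for each budget of evaluations.

Finally, our results bound the saving from unlimited memory by a factor $n^{o(1)}$ in the number of evaluations. We do not know whether the saving over value-driven walks is bounded.
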